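\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\FeCA}{\textsc{FeCA}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Federated Centroid Aggregation: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Centroid Aggregation (\FeCA) is a one-shot algorithm for federated $k$-means. Its main theorem asserts that, for data drawn from well-separated balls, every output centroid lies near a true center. The published proof rests on a classification of the local minima of $k$-means. In this paper, we show that the theorem is false as printed, because a client can report a radius that is too large. We then give a short proof of a corrected theorem, which covers every run on which the published argument is valid. Our only outside tool is the Brunn--Minkowski inequality. The proof needs less separation than the original, and it bounds the error by $14kr$ for $k$ balls of radius $r$.
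\end{abstract}

\section{Introduction}

In federated clustering, several clients look for common cluster centers without pooling their data. A client that runs Lloyd's algorithm may stop at a poor local minimum, where one centroid serves several true clusters. The algorithm \FeCA{} of \citet{xu} has each client delete such \emph{one-fit-many} centroids and attach a radius to the others. A server uses the radii to group the centroids it receives, and averages each group.

Theorem 4.1 of \citet{xu} states that each of these averages is close to a true center. Its proof imports the structure theorem of \citet{qian} and a split-and-merge estimate of \citet{hong}. It also takes two facts for granted. The first is that each client's radius is about half the minimum distance between true centers. The second is that a client's two closest centroids fit the same true center whenever a one-fit-many centroid is present.

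The first fact can fail, and the theorem fails with it. \emph{The printed statement therefore has no proof, and what we prove is a corrected one.} We add an upper bound on the radii that is weaker than the estimate used by \citet{xu}. For the second fact we offer three options: assume it as they do, change one line of the algorithm, or take the separation large in terms of $k$ and the dimension.

Our proof replaces both imported results by one inequality. Moving a centroid a distance $t$ toward a ball costs $t^2$ times the mass of its cell. If the cell contains only part of the ball, the move also captures new points, and for a distant ball this saves more than it costs. So at a local minimum each cell contains almost all or almost none of each distant ball. The rest of the argument is a pigeonhole count.

\section{Related Work}

\textbf{Federated clustering.}
\citet{dennis} analyze a one-shot method in which each client sees only a few clusters. The work closest to ours is \citet{xu}, from which we take the algorithm, the setting, and the plan of treating the clients first and the server second. We know of no other proof or correction of their theorem.

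\textbf{Local minima of $k$-means.}
\citet{qian} show that local minima consist of one-fit-many, many-fit-one and almost-empty associations. \citet{chen} prove an analogue for the Gaussian mixture likelihood. The idea of perturbing centroids to limit how cell boundaries cut true clusters is due to \citet{qian}, and our Lemma~\ref{lem:types} is a variant of part of their classification. Our perturbation moves a single centroid and gives a bound proportional to the mass of its cell, so almost-empty cells need no separate treatment. We use the Brunn--Minkowski inequality as in the standard derivation of isoperimetric inequalities \citep{gardner}.

\textbf{Detecting spurious centroids.}
The tests by standard deviation and by pairwise distance appear in \citet{hong}. They also propose choosing the pair by its effect on the objective, a principle that goes back to \citet{ward}. Case (b) of our theorem uses a rule of this kind.

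\section{Background}

\textbf{Clustering.}
Let $k\ge2$. In the Stochastic Ball Model, $\B_1,\dots,\B_k\subset\mathbb R^d$ are disjoint balls of radius $r$ with centers $\theta_1^*,\dots,\theta_k^*$. The least and greatest distances between two centers are $\Dmin$ and $\Dmax$. Let $\mu_s$ be the uniform probability measure on $\B_s$, and let $\nu=\sum_s\mu_s$. Up to a constant factor, the infinite-sample $k$-means objective is
\[
G(c_1,\dots,c_k)=\int\min_j\|x-c_j\|^2\,d\nu(x).
\]
As in \citet[Appendix A]{xu}, each client works with this distribution, and its run of Lloyd's algorithm is assumed to return a non-degenerate local minimizer of $G$. By non-degenerate we mean only that the centroids are distinct and each Voronoi cell $\V_i$ has mass $w_i=\nu(\V_i)>0$. Each $c_i$ is then the mean of its cell, since otherwise moving it toward that mean would lower $G$. The cost of a cell, its variance, and the cost of two merged cells are
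\[
G_i=\int_{\V_i}\|x-c_i\|^2d\nu,\qquad
\sigma_i^2=\frac{G_i}{w_i},\qquad
G_{pq}=\min_c\int_{\V_p\cup\V_q}\|x-c\|^2d\nu .
\]

\textbf{Federated centroid aggregation.}
\FeCA{} has three stages, Algorithms 2, 3 and 5 of \citet{xu}.
\begin{itemize}
\item \textbf{ClientUpdate.} Among the centroids still held, let $c_i$ have the largest $\sigma_i$, and let $c_p,c_q$ be the closest two. We call these two the \emph{tested pair}. If $G_i\ge G_{pq}$, delete $c_i$ with its cell and repeat. Otherwise stop. Cells are never recomputed.
\item \textbf{RadiusAssign.} Let $r_i'$ be the largest distance from $c_i$ to the data in its cell. Go through a working copy of the kept centroids, and discard $c_i$ together with its nearest neighbor $c_j$ in the copy if $r_i'+r_j'>\|c_i-c_j\|$. The radius is half the least distance between two centroids left in the copy. Send every centroid kept by ClientUpdate with this radius.
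\item \textbf{ServerAggregation.} Repeatedly take an ungrouped centroid of largest radius, and group it with all ungrouped centroids within that radius. Output the means of the $k$ largest groups, or of all groups if there are fewer.
\end{itemize}

\begin{claim}[{\citealp[Theorem 4.1]{xu}}]\label{claim}
Let $\lambda\ge3$ and $\eta\ge5$, and suppose that
\begin{equation}\label{eq:old}
\Dmax\ge4\lambda^2k^4r,\qquad \Dmin\ge10\eta\lambda k^2\sqrt{r\Dmax}.
\end{equation}
Then every output of \FeCA{} lies within $\frac4{5\eta}\Dmin$ of a true center.
\end{claim}

\textbf{Types of centroids.}
We say that $c_i$ \emph{owns} $\B_s$ if $\mu_s(\V_i)>1/2$. A ball has at most one owner. A centroid is \emph{wide} if it owns at least two balls, and \emph{narrow} otherwise. Wide is our precise meaning of one-fit-many.

\section{Theoretical Analysis}

We now state the corrected guarantee.

\begin{theorem}[Main Theorem]\label{thm:main}
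In the setting above, suppose that
\begin{equation}\label{eq:sep}
\Dmin\ge20k^{3/2}\sqrt{r\Dmax},
\end{equation}
and that no radius sent to the server, however it is computed, exceeds $0.9\Dmin$. Then every output centroid lies within $14kr$ of a true center in each of the following cases.
\begin{enumerate}
\item[(a)] ClientUpdate is unchanged, and no tested pair contains a wide centroid.
\item[(b)] ClientUpdate tests the pair with the least $G_{pq}$ instead of the closest pair.
\item[(c)] ClientUpdate is unchanged, and $\Dmin/r$ exceeds a constant that depends only on $k$ and $d$.
\end{enumerate}
If all radii are also at least $28kr$, there is exactly one output for each true center that has a received centroid within $14kr$.
\end{theorem}

Cases (a) and (b) are proved together in Appendix~\ref{app:main}. Case (a) contains the situation treated by \citet{xu}, whose proof of their Lemma A.1 assumes that the tested pair fits a single true center. Case (c) is a supplement, proved in Appendix~\ref{app:pair}. We comment on the two hypotheses.
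\begin{itemize}
\item \textbf{Separation Condition.} Condition \eqref{eq:old} implies \eqref{eq:sep}. It also gives $\frac4{5\eta}\Dmin\ge8\lambda k^2\sqrt{r\Dmax}\ge14kr$, so our conclusion implies that of Claim~\ref{claim}. Finally, \eqref{eq:old} gives $\Dmin/r\ge\lambda^2$, so case (c) applies once $\lambda$ is large in terms of $k$ and $d$.
\item \textbf{Radius Condition.} The proof of Lemma A.3 in \citet{xu} asserts that twice the radius differs from $\Dmin$ by at most $\frac8{5\eta}\Dmin$. This would bound the radius by $0.66\Dmin$, which is more than we require. The assertion fails because the two closest true centers need not be represented in the working copy.
\end{itemize}

In cases (a) and (b), a client can enforce the radius condition by capping the radius of $c_i$ at $\sigma_i$, because the proof shows that $\sigma_i<\Dmin/3$ for every kept centroid. With this cap, the error bound in case (b) needs no hypothesis beyond \eqref{eq:sep}. Some restriction on the radii is necessary, as we show in Appendix~\ref{app:radius}.

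\begin{proposition}\label{prop:false}
For every $\lambda\ge3$ and $\eta\ge5$, Claim~\ref{claim} fails on an instance with $d=2$, $k=7$ and two clients.
\end{proposition}

\section{Conclusions and Future Works}

Once the radii are bounded, the guarantee for \FeCA{} follows from one perturbation inequality and a count. One question remains open. We do not know whether the assumption on the tested pair in case (a) can be dropped under \eqref{eq:old} with $\lambda=3$ in every dimension.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof has three steps.
\begin{itemize}
\item \textbf{Step 1.} A cell contains almost all or almost none of each distant ball.
\item \textbf{Step 2.} Narrow centroids are near true centers, and ClientUpdate deletes all the others.
\item \textbf{Step 3.} The server never groups centroids that belong to different true centers.
\end{itemize}
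We use the Brunn--Minkowski inequality \citep{gardner}: for convex bodies $K,K'\subset\mathbb R^d$ and $0\le\varepsilon\le1$,
\[
\Vol\big((1-\varepsilon)K+\varepsilon K'\big)^{1/d}\ge(1-\varepsilon)\Vol(K)^{1/d}+\varepsilon\Vol(K')^{1/d}.
\]

\paragraph{Notations.}
Fix one client. Put $\alpha_{is}=\mu_s(\V_i)$ and $D_{is}=\|c_i-\theta_s^*\|$, so that $w_i=\sum_s\alpha_{is}$ and $\sum_iw_i=k$. A point of $\V_i\cap\B_s$ is at least as close to $c_i$ as to any $c_j$. Hence
\begin{equation}\label{eq:meet}
\V_i\cap\B_s\ne\emptyset\quad\Longrightarrow\quad D_{is}\le D_{js}+2r\ \text{ for all }j.
\end{equation}
Let $\rho=14kr$ and $b=\Dmin/(5k^2)$. Squaring \eqref{eq:sep} gives $\Dmin^2\ge400k^3r\Dmax$, and so $\Dmin\ge400k^3r$. Therefore
\begin{equation}\label{eq:const}
\rho\le\Dmin/100,\qquad b\ge\rho+2r,\qquad 3k\rho\Dmax<\Dmin^2/9.
\end{equation}

\subsection{Step 1 (Moving one centroid)}

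\begin{lemma}\label{lem:move}
For all $i$ and $s$, we have $\min(\alpha_{is},1-\alpha_{is})\,D_{is}\le7rw_i$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_{is}$ and $D=D_{is}$. Since $\alpha\le w_i$, we may assume $\alpha>0$ and $D\ge3r$. The extra cost of serving $x$ by $c_i$ is
\[
g(x)=\max_j\big(\|x-c_i\|^2-\|x-c_j\|^2\big)\ge0.
\]
This is a maximum of affine functions, so it is convex, and it vanishes exactly on $\V_i$. By \eqref{eq:meet}, on $\B_s$ it is at most $L=(D+r)^2-(D-3r)^2=8r(D-r)$. Thus $g\le\varepsilon L$ on the subset $(1-\varepsilon)(\V_i\cap\B_s)+\varepsilon\B_s$ of $\B_s$. The Brunn--Minkowski and Bernoulli inequalities give, for $0\le\varepsilon\le1$,
\[
\mu_s(g\le\varepsilon L)\ge\big((1-\varepsilon)\alpha^{1/d}+\varepsilon\big)^d\ge\alpha+\varepsilon\psi,
\qquad\text{where }\psi=d\,\alpha\,(\alpha^{-1/d}-1).
\]

Now move $c_i$ a small distance $t$ toward $\theta_s^*$. Since $c_i$ is the mean of $\V_i$, the cost of serving $\V_i$ rises by exactly $w_it^2$. The squared distance to each point of $\B_s$ falls by at least $\tau=2t(D-r)-t^2$. Reassigning the points of $\B_s$ with $0<g<\tau$ to the moved centroid therefore saves at least
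\[
\int_{\{0<g<\tau\}}(\tau-g)\,d\mu_s=\int_0^\tau\mu_s(0<g\le u)\,du\ge\frac{\psi\tau^2}{2L}.
\]
At a local minimum this is at most $w_it^2$. Dividing by $t^2$ and letting $t\to0$ yields
\begin{equation}\label{eq:key}
\psi\,(D-r)\le4rw_i.
\end{equation}
Finally, $\psi\ge\alpha\ln(1/\alpha)\ge\min(\alpha,1-\alpha)\ln2$, where the second inequality holds by concavity, with equality at $0$, $\frac12$ and $1$. As $\alpha\le w_i$, we obtain $\min(\alpha,1-\alpha)D\le(4/\ln2+1)rw_i\le7rw_i$.
\end{proof}

\subsection{Step 2 (Removing the one-fit-many centroids)}

\begin{lemma}\label{lem:types}
A narrow centroid $c_i$ lies within $\rho$ of a true center and has $\sigma_i^2\le2\rho\Dmax$. A wide centroid $c_i$ has $G_i>3k\rho\Dmax$ and owns at least two balls with $D_{is}>b$.
\end{lemma}

\begin{proof}
Consider the weighted average $a_i=\sum_s\alpha_{is}(D_{is}+r)/w_i$. Since $c_i$ is the mean of its cell, $\|\sum_s\alpha_{is}(\theta_s^*-c_i)\|\le rw_i$. So no term $\alpha_{is}D_{is}$ exceeds the sum of the other $k-1$ terms by more than $rw_i$. For any $\beta\ge r$, it follows that
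\begin{equation}\label{eq:balance}
\alpha_{is}D_{is}\le\beta w_i\ \text{ for all but at most one }s
\quad\Longrightarrow\quad a_i\le2(k-1)\beta+2r\le2k\beta.
\end{equation}

Let $c_i$ be narrow. By Lemma~\ref{lem:move}, \eqref{eq:balance} applies with $\beta=7r$, so $a_i\le\rho$. Hence $D_{is}+r\le\rho$ for some $s$, and then $D_{is}+r\le\rho+\Dmax\le2\Dmax$ for every $s$. This gives $\sigma_i^2\le\sum_s\alpha_{is}(D_{is}+r)^2/w_i\le2\rho\Dmax$.

Let $c_i$ own two balls $\B_s$ and $\B_{s'}$. Since $D_{is}+D_{is'}\ge\Dmin$ and $w_i\le k$, we have
\[
G_i\ge\tfrac12\big(\tfrac12\Dmin-r\big)^2\ge\Dmin^2/9>3k\rho\Dmax,
\qquad a_i\ge\frac{\Dmin}{2k}>2kb.
\]
By \eqref{eq:balance}, at least two indices $s$ satisfy $\alpha_{is}D_{is}>bw_i$. Each has $D_{is}>b$ because $\alpha_{is}\le w_i$, and $\alpha_{is}>1/2$ by Lemma~\ref{lem:move}.
\end{proof}

\begin{lemma}\label{lem:client}
In cases (a) and (b), ClientUpdate deletes every wide centroid.
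\end{lemma}

\begin{proof}
Suppose the client starts with $n\ge1$ wide centroids. By Lemma~\ref{lem:types}, they own at least $2n$ balls whose centers are farther than $b\ge\rho+2r$ from their owners. By \eqref{eq:meet}, no centroid is within $\rho$ of these centers. Each of the $k-n$ narrow centroids is thus within $\rho$ of one of at most $k-2n$ other centers. So two narrow centroids are within $2\rho$ of each other. For any narrow pair $c_p,c_q$ this close, serving both cells by $c_p$ shows that
\begin{equation}\label{eq:merge}
G_{pq}\le G_p+G_q+w_q\|c_p-c_q\|^2\le k(2\rho\Dmax+4\rho^2)\le3k\rho\Dmax.
\end{equation}

A wide centroid has $\sigma_i^2\ge G_i/k>3\rho\Dmax$, which exceeds the variance of every narrow one. So while a wide centroid remains, the candidate $c_i$ for deletion is wide and all narrow centroids are still held. In case (a), the tested pair is narrow and within $2\rho$, so it satisfies \eqref{eq:merge}. In case (b), it costs no more than a pair that satisfies \eqref{eq:merge}. In both cases $G_{pq}\le3k\rho\Dmax<G_i$, so $c_i$ is deleted and the loop continues.
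\end{proof}

\subsection{Step 3 (Aggregation on the server)}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every received centroid lies within $\rho$ of a true center. This follows from Lemmas~\ref{lem:types} and~\ref{lem:client} in cases (a) and (b), and from Lemma~\ref{lem:pair} in case (c). Centroids near different centers are at least $\Dmin-2\rho>0.9\Dmin$ apart. Hence each group lies in the ball of radius $\rho$ about a single true center, and by convexity so does its mean.

If all radii are at least $2\rho$, the first group formed near a center takes every centroid near that center. There are then at most $k$ groups, and all their means are output.
\end{proof}

\section{A counterexample for the assigned radius}\label{app:radius}

We first record a fact about the unit disc with its uniform probability measure $\mu$. The cost of a set $A$ is $\min_c\int_A\|x-c\|^2d\mu$. An optimal $3$-means solution for $\mu$ exists by compactness. It is non-degenerate, since an unused centroid could be moved to lower the objective.

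\begin{lemma}\label{lem:disc}
In an optimal $3$-means solution for $\mu$, each cell costs less than $0.15$, and the union of any two cells costs more than $0.15$.
\end{lemma}

\begin{proof}
Three equal sectors have total cost $\frac12-\frac3{\pi^2}<0.197$. A set of mass $m$ costs at least $m^2/2$, the cost of a disc of that mass. If one optimal cell has mass $m$, the costs of the other two therefore add up to at least $(1-m)^2/4$. So $m^2/2+(1-m)^2/4<0.197$, which forces $m<0.54$. That cell then costs less than $0.197-0.46^2/4<0.15$.

It remains to show that any partition of the disc into two sets has total cost above $0.3$. Take a line through the two means. The coordinate across the line contributes at least its variance, $1/4$. The coordinate along the line has density at most $2/\pi$, so it is within $u$ of one of two given values with probability at most $8u/\pi$. It contributes at least $\int_0^{\pi/8}2u(1-8u/\pi)\,du=\pi^2/192>0.05$.
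\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Place the true centers on the first coordinate axis at
\[
-2,\ -1,\ 0,\ 1,\ 2,\ 6,\ 30.
\]
Then $\Dmin=1$ and $\Dmax=32$. Take $r<0.01$ small enough for \eqref{eq:old}.

\emph{The two solutions.}
Client 1 has the seven true centers. Client 2 has one centroid at the origin, and an optimal $3$-means solution in each of the discs at $6$ and $30$. Under small perturbations, each disc stays with the same centroid or the same triple. The objective thus splits into independent terms, each at its global minimum. So both solutions are non-degenerate local minimizers.

\emph{ClientUpdate.}
Client 1 deletes nothing. Client 2 deletes the centroid at the origin, whose cell costs at least $10$, while the tested pair costs at most $r^2/2$. It then stops, by Lemma~\ref{lem:disc}.

\emph{RadiusAssign.}
Client 1 discards nothing and reports radius $1/2$. For client 2, let $c_i$ be the first centroid visited in either triple, and let $c_j$ be its nearest neighbor. Their midpoint is interior to the disc and strictly closer to them than to any other centroid. So both cells contain a short segment of their bisector inside the disc. Hence $r_i'+r_j'>\|c_i-c_j\|$, and both are discarded. The third centroid stays in the working copy, since all others left are in the other disc. One centroid is left in each disc, so the radius is within $r$ of $12$.\footnote{If the loop is read so that all six centroids are discarded, the radius is a minimum over the empty set. With the value $+\infty$, the only output is near $(144/13,0)$, and the claim fails again.}

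\emph{ServerAggregation.}
The server starts from the centroids of client 2 and forms two groups. One consists of the triple near $6$ and the centroids of client 1 at $-2,-1,0,1,2,6$. Its mean is within $r$ of $(8/3,0)$. Its distance from every true center is at least $2/3-r$, whereas $\frac4{5\eta}\Dmin\le\frac4{25}$.
\end{proof}

\section{Discussion on the closest pair}\label{app:pair}

Separation alone does not keep a wide centroid far from the other centroids, because disjoint sets of true centers can have nearly equal means. Case (c) therefore needs a comparison of distances at the scale of $r$. Cases (a) and (b) do not use this section.

\begin{lemma}\label{lem:pair}
In case (c), every centroid kept by ClientUpdate lies within $\rho$ of a true center.
\end{lemma}

\begin{proof}
Fix $k$ and $d$, and scale so that $r=1$. All $o(\cdot)$ terms are uniform as $\Dmin\to\infty$.

\emph{A wide centroid is at least $4/3-o(1)$ from every other centroid.}
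Let $c_i$ be wide, and let it own $m\ge2$ balls with $D_{is}>b$. By Lemma~\ref{lem:move}, $\alpha_{is}=1-o(1)$ for these balls, and $\alpha_{is}=o(1)$ for the other balls with $D_{is}>b$. At most one ball has $D_{is}\le b$, so $w_i\le m+1+o(1)$. For $j\ne i$, let $H$ be the signed distance to the bisector of $c_i$ and $c_j$, nonnegative on $\V_i$. Each of the $m$ balls has mass $o(1)$ in $\{H<0\}$. As $d$ is fixed, this gives $H(\theta_s^*)\ge1-o(1)$, and so $\int_{\V_i}H\,d\mu_s\ge\alpha_{is}H(\theta_s^*)-(1-\alpha_{is})\ge1-o(1)$. Therefore
\[
\tfrac12\|c_i-c_j\|=H(c_i)=\frac1{w_i}\int_{\V_i}H\,d\nu\ge\frac m{m+1}-o(1)\ge\frac23-o(1).
\]

If no tested pair contains a wide centroid, Lemma~\ref{lem:client} applies and we are done. Otherwise, such a pair is closest at a moment when all narrow centroids are still held. Then all $k$ original centroids are at least $4/3-o(1)$ apart, which we assume from now on.

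\emph{A narrow centroid is within $0.76+o(1)$ of its true center.}
Let $c_i$ be narrow with $D_{is}\le\rho$, and take $\theta_s^*$ as the origin. For $s'\ne s$ we have $D_{is'}\to\infty$, so the bound $a_i\le\rho$ from the proof of Lemma~\ref{lem:types} gives $\alpha_{is'}=o(1)$. Then \eqref{eq:key} gives $\alpha_{is'}D_{is'}=o(w_i)$. Hence $c_i$ is within $o(1)$ of the mean $y$ of $K=\V_i\cap\B_s$, and $\V_i$ contains the ball of radius $0.66$ about $y$.

Suppose $\|y\|\ge0.76$. Put $\ell(x)=\langle x-y,y\rangle$ and $A=\{x\in\B_s:\ell(x)\ge0\}$. For $x\in A$,
\[
\|x-y\|^2\le1-\|y\|^2<0.66^2,\qquad \|2y-x\|^2=\|x\|^2-4\ell(x)\le1.
\]
So $K$ contains both $A$ and its reflection $2y-A$, and $\ell$ integrates to zero over their union. The rest of $K$ has $\ell<0$ and contains a neighborhood of $y/2$. Thus $\int_K\ell<0$, which is impossible because $y$ is the mean of $K$.

\emph{Counting.}
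Among three points within $0.76$ of a center, two are within $0.76\sqrt3<4/3$ of each other. So each true center has at most two narrow centroids within $\rho$. Let $n$ be the number of wide centroids. As in Lemma~\ref{lem:client}, the $k-n$ narrow centroids share at most $k-2n$ centers, so at least $n$ centers have exactly two.

Suppose the ball about such a center were covered by these two cells. A hyperplane would split it in two, and the part containing the center would have its mean within $1/2$ of the center. The two centroids would then be within $1.26+o(1)$ of each other, a contradiction. So a third cell meets the ball. By \eqref{eq:meet}, its centroid is within $3$ of the center, and therefore it is wide. Different centers give different wide centroids. Hence all $n$ wide centroids lie within $3\le\rho$ of true centers, and the conclusion holds whichever centroids are kept.
\end{proof}

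\end{document}
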